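# Optimal Mistake Bounds for Online Multitask Similarity Learning from Class-Derived Triplets

Claude

*Autonomous unpublished manuscript*

## Abstract

Relative similarity learning fits a bilinear similarity to triplets, which in practice are often derived from class labels. We consider $K$ tasks with at most $c$ hidden classes each, and assume that some similarity matrices of squared multi-task norm at most $B$ order all class-derived triplets of the dataset with unit margin. The standard mistake bound is $O(B)$. We prove that, for $B\ge 63$, the optimal dimension-free bound is $\Theta(\min\{B,\,c\sqrt{KB}\})$. If the matrices are positive semi-definite and $B\ge 8K^4c^7$, it is $\Theta(c^{3/4}\sqrt{KB})$. The OMTRSL algorithm of Hao et al. can make $\Omega(B)$ mistakes even with two classes. Our optimal learners may take exponential time. In polynomial time, we attain the first rate using additional comparisons with class exemplars, and $O(KB^{3/4}\log(d+1))$ mistakes without them for two classes in dimension $d$.

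## 1 Introduction

In relative similarity learning (RSL), the learner sees an instance and two candidates, and predicts which candidate is more similar to the instance. Hao et al. [Hao *et al.*, 2017] proposed an online multi-task algorithm for this problem, OMTRSL. It learns one bilinear similarity per task and drops the usual positive semi-definite (PSD) requirement. On separable data, its stated mistake bound is linear in $B$, the squared multi-task norm of the target matrices.

That analysis treats the triplets as unrelated examples. However, the experiments in [Hao *et al.*, 2017] build each triplet from two instances of one class and one instance of another. This raises two questions. How far can the bound be improved on such streams, when the learner never sees the classes? And does the answer depend on whether the target is PSD?

We answer both questions for datasets whose class-derived triplets all have unit margin.

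- For general targets and $B\ge63$, the optimal dimension-free mistake bound is $\Theta(\min\{B,c\sqrt{KB}\})$. Class structure thus begins to help when $B$ is of order $Kc^2$.
- For PSD targets and $B\ge 8K^4c^7$, it is $\Theta(c^{3/4}\sqrt{KB})$. In this range, admitting indefinite targets costs a factor $\Theta(c^{1/4})$.
- OMTRSL can make $\Omega(B)$ mistakes with two classes and a rank-one PSD target, so the improvement requires a different algorithm.

All hidden constants are absolute. Our optimal learners predict triplet labels without maintaining a single similarity matrix, and may need exponential time. We also give two polynomial-time learners: one uses additional queries, and the other handles two classes with a weaker bound.

Section 2 discusses earlier work. Section 3 presents the setting, the algorithms and the theorems. Section 4 contains the proofs, and Section 5 concludes.

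## 2 Related Work

Our results draw on two lines of research, which we review in turn.

### 2.1 Online Multi-task Learning

Cavallanti et al. [Cavallanti *et al.*, 2010] introduced the multi-task Perceptron and the relationship matrix used by OMTRSL. For convex losses, matching regret bounds in terms of task variance appear in [Cesa-Bianchi *et al.*, 2022]. These results do not use class structure behind the examples. We keep the norm of [Cavallanti *et al.*, 2010], and our rates hold for every value of its sharing parameter.

### 2.2 Similarity Learning

Online learning of an unconstrained bilinear similarity from triplets was developed in [Chechik *et al.*, 2010]. It is known that a good similarity yields a linear classifier [Balcan *et al.*, 2008; Bellet *et al.*, 2012; Guo and Ying, 2014]. Applied directly, this idea gives separators of the form $Mp$, whose squared norm can still be of order $B$.

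The closest work is [Gentile *et al.*, 2013]. It converts a $c$-class learner with mistake bound $L$ into an exponential-time predictor of same-class pairs with bound $5L\log_2c$, and shows that the logarithm is necessary in general. For similarity on graphs, it also gives a Matrix Winnow bound that is roughly the square root of the Matrix Perceptron bound. Those bounds start from a given classifier or from the cut size of a labeling. We start only from the norm of an arbitrary separating similarity, and we know of no earlier dimension-free bound sublinear in $B$ under this assumption.

Our Lemma 1 refines their reduction. It uses weighted majority with cloned experts [Littlestone and Warmuth, 1994; Auer and Long, 1999], and avoids the logarithm by combining list predictors [Moran *et al.*, 2023] of all sizes. Measuring progress by the minimum norm of a consistent hypothesis follows [Li and Long, 2002].

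## 3 Online Multi-Task RSL from Class-Derived Triplets

### 3.1 Problem Setting

A *point* is a pair $z=(x,k)$, where $x\in\mathbb R^d$, $\|x\|\le1$ and $k\in[K]$ is a task. A *dataset* $\mathcal D$ is a finite set of labeled points $(x,k,i)$ with class $i\in[c]$, where $c\ge2$. A tuple $M=(M^1,\dots,M^K)$ of $d\times d$ matrices *separates* $\mathcal D$ if

$$x^\top M^k(x'-x'')\ge1\quad\text{for all }(x,k,i),(x',k,i),(x'',k,j)\in\mathcal D\text{ with }i\ne j. \tag{1}$$

The case $x=x'$ is included. By bilinearity, Eq. (1) extends to the convex hulls of the classes.

In each round the learner receives a task and three of its instances $(x,x^1,x^2)$ from $\mathcal D$. Exactly one of $x^1,x^2$ is in the class of $x$. The label is $y=+1$ if it is $x^1$, and $y=-1$ otherwise. The learner predicts $y$ and then observes it. It is given neither $\mathcal D$ nor the classes.

For a sharing parameter $b\ge0$ and $\bar M=\frac1K\sum_kM^k$, define

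$$\|M\|_b^2=\frac{b+K}{(1+b)K}\Big(\sum_k\|M^k\|_F^2+b\sum_k\|M^k-\bar M\|_F^2\Big).$$

This equals $\sum_{k,l}(G^{-1})_{kl}\langle M^k,M^l\rangle$, where $G=(KI+b\mathbf 1\mathbf 1^\top)/(K+b)$ has unit diagonal and nonnegative entries. Setting $R^l=\sum_k(G^{-1/2})_{lk}M^k$ gives

$$M^k=\sum_l(G^{1/2})_{kl}R^l,\qquad \sum_l\|R^l\|_F^2=\|M\|_b^2. \tag{2}$$

The rows of $G^{1/2}$ are unit vectors, so $\|M^k\|_F\le\|M\|_b$.

We call $\mathcal D$ *$B$-separable* if some $M$ with $\|M\|_b^2\le B$ separates it. Each triplet is a linear functional of norm at most 2 with respect to $\|\cdot\|_b$. Hence the multi-task Perceptron makes at most $4B$ mistakes. This is also the bound stated in Theorem 1 of [Hao *et al.*, 2017] for $R=1$, $C\ge1/4$ and zero hinge loss. Our assumption is stronger than zero loss on one stream: it asks for zero loss on every triplet that the dataset can generate.

Let $\mathfrak m(B,K,c)$ be the minimax expected number of mistakes over streams from $B$-separable datasets, with the supremum taken over $d$. The learner may be randomized and knows $B,K,c,b$. Let $\mathfrak m_+(B,K,c)$ be the same quantity when every target matrix $M^k$ must be PSD.

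### 3.2 Proposed Method

Let $\Psi$ map finite sets of labeled points to $[0,\infty]$, and let it be nondecreasing under inclusion. When $\Psi(S)<\infty$, the *increment* of class $i$ at a point $z$ is $\Psi(S\cup\{(z,i)\})-\Psi(S)$. We call $\Psi$ a *$g$-potential* if, for all such $S$ and $z$, at most $g$ classes have increment less than 1. These classes form the *list* of $\Psi$ at $(S,z)$. If there are none, or if $\Psi(S)=\infty$, the list is $\{1\}$.

The algorithm takes a finite set $\mathcal A$ and, for each $\alpha\in\mathcal A$ and each $g=1,2,4,\dots$ below $c$, a $g$-potential $\Psi_g^\alpha$. Given $(\alpha,S)$, the *rank* of class $i$ at $z$ is the least $\ell\ge0$ such that $2^\ell\ge c$ or $i$ is in the list of $\Psi^\alpha_{2^\ell}$.

An assignment of classes to $(x,x^1,x^2)$ is processed by adding the three labeled points to $S$ in order. Its *cost* is the sum of the three successive ranks. Exactly one assignment has cost zero, and we call it the *default*.

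> **Algorithm 1** Weighted majority over partial labelings.
>
> **Initialize:** one expert $(\alpha,\emptyset)$ of weight 1 for each $\alpha\in\mathcal A$.
>
> **For** each triplet:
> 1. Each expert votes $+1$ if its default gives $x$ and $x^1$ the same class, and $-1$ otherwise.
> 2. Predict the weighted majority and observe $y$.
> 3. On a mistake, replace each expert of weight $w$ by an unchanged copy of weight $w/32$ and by one extension for each assignment consistent with $y$. An extension adds the three labeled points to $S$ and has weight $w\cdot32^{-\text{cost}}$.

For general targets we take $|\mathcal A|=1$ and use the following potentials. Let $V(S)$ be the least $\|M\|_b^2$ over all $M$ separating $S$. A *pair* is $e=(k,i,j)$ with $i<j$, so there are at most $Kc^2/2$ pairs. Let $H_e(S)$ be the least $\|w\|^2+\theta^2$ such that, in task $k$ of $S$, the score $w^\top x-\theta$ is at least $1$ on class $i$ and at most $-1$ on class $j$. Infeasible minima equal $\infty$. For $B\ge Kc^2$, put

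$$\Psi_g(S)=\frac{8V(S)}{\tau}+\frac2g\sum_e\min\{H_e(S),\tau+1\},\qquad\tau=2\sqrt{\frac{gB}{Kc^2}}. \tag{3}$$

While two classes are far apart, confusing them is charged to $H_e$. Once they are close, each confusion forces a large increase in $V$. The potentials for PSD targets are constructed in Section 4.4.

### 3.3 An Active Learning Extension

Suppose the learner is given one exemplar $r_i$ of each nonempty class of each task. After predicting, it may query $(x',r_i,r_j)$ for any instance $x'$ of the current triplet. The answer must be correct if $x'$ has class $i$ or $j$, and is arbitrary otherwise. A knockout tournament then finds the class of $x'$ with at most $c-1$ queries. This oracle is stronger than that of [Hao *et al.*, 2017], which labels only the incoming triplet.

Algorithm 2 also samples the labels $y$ at random, in the manner of [Cesa-Bianchi *et al.*, 2006].

> **Algorithm 2** Active learning with exemplars.
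>
> **Initialize:** $S=\emptyset$. Use $\Psi_1$ from Eq. (3).
>
> **For** each triplet:
> 1. For each of $x$ and $x^1$, guess a class of smallest increment at $S$. Let $\mu(x)$ and $\mu(x^1)$ be the second smallest increments.
> 2. Predict $+1$ if and only if the two guesses agree.
> 3. Query $y$ with probability $1/\min\{\mu(x),\mu(x^1)\}$.
> 4. If this reveals a mistake, find the classes of $x$ and $x^1$. Add one wrongly guessed point to $S$ with its true class.

### 3.4 Theoretical Analysis

All statements hold for every $b\ge0$ and $K\ge1$, with absolute constants.

**Theorem 1** *For $c\ge2$ and $B\ge63$,*

$$\tfrac1{360}\min\{B,\,c\sqrt{KB}\}\le\mathfrak m(B,K,c)\le\min\{4B,\,364\,c\sqrt{KB}\}.$$

*The upper bound is attained by a deterministic learner. The lower bound holds even for symmetric targets.*

**Theorem 2** *For $c\ge2$ and $B\ge8K^4c^7$,*

$$\mathfrak m_+(B,K,c)=\Theta\big(c^{3/4}\sqrt{KB}\big).$$

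*The lower bound holds whenever $B\ge144Kc^{5/2}$. For all $B\ge1$, a deterministic learner makes $O(c^{3/4}\sqrt{KB}+K^2c^4\ln(KcB))$ mistakes against PSD targets.*

**Remark:** The gap between Theorems 1 and 2 is caused by indefiniteness, since symmetry alone does not change the rate. Both lower bounds use a dimension proportional to the bound itself. The guarantees of Algorithm 1 also tolerate corruption: each arbitrary triplet with an arbitrary label adds at most 13 to the bound (Lemma 1).

Call a learner *additive* if it predicts $\operatorname{sign}\langle M_t,X_t\rangle$, where $X_t=x_t(x_t^1-x_t^2)^\top$ and $M_t$ lies in the span of $I,X_1,\dots,X_{t-1}$. Ties are broken by a fixed sign or a coin. OMTRSL and its active variant are additive for all parameter values.

**Theorem 3** *For $B\ge3$, there is a two-class dataset in dimension at most $2\sqrt B$, $B$-separable by PSD matrices of rank at most one, with a random stream on which every additive learner makes at least $B/18$ expected mistakes.*

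**Theorem 4** *Let $\mathcal D$ be $B$-separable.*

*(a) If $B\ge Kc^2$, Algorithm 2 makes at most $8c\sqrt{KB}$ expected mistakes and at most $16c^2\sqrt{KB}$ exemplar queries. Each round solves polynomially many convex quadratic programs of polynomial size. The lower bound of Theorem 1 also holds in this query model.*

*(b) If $c=2$ and $B\ge1$, a deterministic learner without exemplars makes at most $91KB^{3/4}\ln(d+1)$ mistakes. It computes one $(d+1)\times(d+1)$ matrix exponential per round.*

## 4 Proofs

We repeatedly use the following fact. If $\mathcal C'\subseteq\mathcal C$ are nonempty closed convex sets in a Euclidean space, with minimum-norm points $u'$ and $u$, then

$$\|u'\|^2-\|u\|^2\ge\|u'-u\|^2. \tag{4}$$

In particular, if two such subsets of $\mathcal C$ have minimum-norm points at distance $\rho$, their two increases in squared norm sum to at least $\rho^2/2$.

### 4.1 From Potentials to Triplets

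**Lemma 1** *Suppose that $\sum_g\Psi_g^\alpha(\mathcal D)\le L$ for some $\alpha\in\mathcal A$, and that all but $F$ rounds are correctly labeled triplets of $\mathcal D$. Then Algorithm 1 makes at most $13(L+F)+4\ln|\mathcal A|$ mistakes.*

*Proof.* At most $2^\ell$ classes have rank $\ell$, so $\sum_i32^{-\operatorname{rank}(i)}\le16/15$. The copy and the non-default extensions of an expert therefore carry at most a fraction

$$1/32+(16/15)^3-1<1/4$$

of its weight. The default extension survives only if the expert voted correctly. On a mistake, such experts hold at most half of the weight. Hence each mistake multiplies the total weight by at most $3/4$.

Now follow the descendant of $(\alpha,\emptyset)$ that takes the copy in corrupted rounds and the true classes otherwise. Its set $S$ stays inside $\mathcal D$. Adding a point of rank $\ell$ raises each of the first $\ell$ potentials by at least 1, so its total cost is at most $L$. After $m$ mistakes we thus have $32^{-(L+F)}\le|\mathcal A|(3/4)^m$. Taking logarithms proves the claim. ∎

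### 4.2 The Upper Bound in Theorem 1

**Lemma 2** *For $B\ge Kc^2$, Eq. (3) defines a $g$-potential, and $\Psi_g(\mathcal D)\le8c\sqrt{KB/g}$ for every $B$-separable $\mathcal D$.*

*Proof.* Since $\tau\ge1$, we have $\Psi_g(\mathcal D)\le8B/\tau+2Kc^2\tau/g=8c\sqrt{KB/g}$. Both $V$ and $H_e$ are nondecreasing.

Suppose that a set $J$ of $g+1$ classes all have increment less than 1 at $z=(x,k)$. Write $S_i=S\cup\{(z,i)\}$, and let $M_i$ attain $V(S_i)$ for $i\in J$.

*Case 1: some pair $e=(k,i,j)$ with $i,j\in J$ has $H_e(S)>\tau$.* Both classes occur in $S$, because otherwise $H_e(S)\le1$. Let $p,q$ be closest points of their convex hulls in $S$. By Eq. (1),

$$x^\top M_i^k(p-q)\ge1,\qquad x^\top M_j^k(p-q)\le-1.$$

Hence $p\ne q$ and $\|M_i-M_j\|_b\ge2/\|p-q\|$. The bisector $w=2(p-q)/\|p-q\|^2$, $\theta=w^\top(p+q)/2$ shows that

$$H_e(S)\le8/\|p-q\|^2. \tag{5}$$

By Eq. (4), the increments of $V$ for $i$ and $j$ sum to at least $2/\|p-q\|^2>\tau/4$. One of them exceeds $\tau/8$, so the corresponding increment of $\Psi_g$ exceeds 1. This is a contradiction.

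*Case 2: every such pair has $H_e(S)\le\tau$.* Any feasible solutions for $H_e(S_i)$ and $H_e(S_j)$ differ by at least 2 on the vector $(x,-1)$, so they are at distance at least $\sqrt2$. By Eq. (4), the two increments of $H_e$ sum to at least 1. This remains true after truncation at $\tau+1$. Summing over the pairs in $J$, the $g+1$ increments of $\Psi_g$ total at least $\frac2g\binom{g+1}2=g+1$. This is again a contradiction. ∎

For $B\ge Kc^2$, summing over $g=1,2,4,\dots$ gives $L\le28c\sqrt{KB}$. Lemma 1 then gives at most $364c\sqrt{KB}$ mistakes. The Perceptron gives $4B$ in all cases, and this is the smaller bound when $B<Kc^2$. ∎

### 4.3 The Lower Bounds

We place the tasks in mutually orthogonal subspaces. Suppose that $N^k$ is supported on the $k$-th subspace and separates task $k$. Then $M^k=\sum_lG_{kl}N^l$ separates the whole dataset, and

$$\|M\|_b^2=\sum_{k,l}G_{kl}\langle N^k,N^l\rangle=\sum_k\|N^k\|_F^2. \tag{6}$$

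This construction preserves symmetry. It also preserves positive semi-definiteness, because $G_{kl}\ge0$.

**The stream.** Theorems 1 and 2 use the same instances. Select $p$ pairs and an integer $n\ge1$. For each selected pair $(k,i,j)$, create $n$ *test* indices $t$ in task $k$, with candidate set $I_t=\{i,j\}$. For each class $i$ in a selected pair of that task, create one *exemplar* index with $I_t=\{i\}$. Within a task, take orthonormal vectors $m_i$ for these classes and $f_t$ for the indices, and put

$$v_t=f_t+\sum_{i\in I_t}m_i,\qquad x_t=v_t/\sqrt3.$$

Draw the class $\kappa_t$ of $x_t$ uniformly and independently from $I_t$. Present each test instance once, with the exemplars of its two candidate classes in increasing order.

The instances do not depend on the draw, and the labels are independent fair coins. Every learner therefore makes $pn/2$ expected mistakes. It remains to find a separator of small norm for every draw.

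**Lower bound in Theorem 1.** In each task, define a symmetric matrix $N$ by

$$m_i^\top Nm_j=0,\qquad m_i^\top Nf_t=\mathbb 1[\kappa_t=i],\qquad f_s^\top Nf_t=-\mathbb 1[I_s=I_t,\ \kappa_s\ne\kappa_t].$$

Then

$$v_s^\top Nv_t=\mathbb 1[\kappa_t\in I_s]+\mathbb 1[\kappa_s\in I_t]-\mathbb 1[I_s=I_t,\ \kappa_s\ne\kappa_t].$$

This equals 2 when $\kappa_s=\kappa_t$. Otherwise it is at most 1, because the first two indicators together force $I_s=I_t=\{\kappa_s,\kappa_t\}$. Hence $3N$ separates the task.

Over all tasks, these matrices have at most $2(pn+2p)+pn^2\le7pn^2$ nonzero entries, each equal to $\pm1$. By Eq. (6), $\|M\|_b^2\le63pn^2$. Choose

$$p=\min\Big\{K\binom c2,\Big\lfloor\frac B{63}\Big\rfloor\Big\},\qquad n=\Big\lfloor\sqrt{\frac B{63p}}\Big\rfloor\ge1.$$

Then $p\ge\min\{Kc^2/4,B/126\}$, and so

$$pn/2\ge\tfrac14\sqrt{pB/63}\ge\min\{B,c\sqrt{KB}\}/360.\qquad∎$$

**Lower bound in Theorem 2.** Select all pairs and let $s=c^{1/8}$. In an auxiliary space, take orthonormal vectors $u_i$ and $h_{ij}$ for $i<j$, and set $h_{ji}=-h_{ij}$. In each task, define a linear map $Q$ as follows:

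- $Qm_i=su_i$;
- $Qf_t=u_i/s$ for the exemplar of class $i$;
- $Qf_t=(u_i-u_j)/s+sh_{ij}$ for a test index of *type* $(i,j)$, meaning that $I_t=\{i,j\}$ and $\kappa_t=i$.

Write $s_\pm=s\pm1/s$, so that $0\le s_-\le s_+$. Then $Qv_t=s_+u_i$ for the exemplar of class $i$, and $Qv_t=s_+u_i+s_-u_j+sh_{ij}$ for type $(i,j)$.

Two such vectors from the same class have inner product at least $s_+^2$. Types $(i,j)$ and $(j,i)$ have inner product $2s_+s_--s^2\le s_+s_-$. All other inner products across classes lie in $\{0,s_-^2,s_+s_-\}$. Since $s_+^2-s_+s_-\ge2$, the PSD matrix $3Q^\top Q$ separates the task.

Split $Q$ into its $u$-rows $Q_1$ and its $h$-rows $Q_2$. Then

$$Q_1Q_1^\top=(s^2+s^{-2})I_c+ns^{-2}(cI_c-\mathbf 1\mathbf 1^\top),\qquad Q_2Q_2^\top=ns^2I_{\binom c2}.$$

Therefore

$$\|Q^\top Q\|_F\le\sqrt c\,\Big(s^2+\frac{1+nc}{s^2}\Big)+ncs^2\le4nc^{5/4}.$$

By Eq. (6), $\|M\|_b^2\le144Kn^2c^{5/2}$. Take $n=\lfloor\sqrt{B/(144Kc^{5/2})}\rfloor\ge1$. The expected number of mistakes is then $K\binom c2n/2\ge c^{3/4}\sqrt{KB}/192$. ∎

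**Proof of Theorem 3.** We use a span argument of the kind in [Warmuth and Vishwanathan, 2005]. Let $n=\lfloor2\sqrt B/3\rfloor\ge\sqrt B/3$. In one task, take $3n$ orthonormal instances, with $a_i,u_i$ in class 1 and $v_i$ in class 2 for $i\in[n]$. Put $\sigma=\sum_i(a_i+u_i-v_i)$. The matrix $\sigma\sigma^\top/2$ separates this task and has squared norm $9n^2/4\le B$. Apply Eq. (6) with the other tasks empty.

Present the $n^2$ triplets $(a_i,u_j,v_j)$, each with its last two entries in an independent random order. The matrices $\pm a_i(u_j-v_j)^\top$ are orthogonal to each other and to $I$. An additive learner therefore has score zero in every round. It makes $n^2/2\ge B/18$ expected mistakes. ∎

### 4.4 The Upper Bound in Theorem 2

The gain for PSD targets comes from a geometric fact: one representative per class approximates all distances between classes.

Fix a task with a PSD separator $M^k$. Write $\langle x,x'\rangle_k=x^\top M^kx'$, and let $|\cdot|_k$ be the associated seminorm. Let $P_i$ be the convex hull of each nonempty class $i$. For any two such classes, choose $p_{ij}\in P_i$ and $p_{ji}\in P_j$ minimizing $\delta_{ij}=|p_{ij}-p_{ji}|_k$.

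**Lemma 3** *We have $\delta_{ij}^2\ge2$, and there are points $p_i\in P_i$ with $|p_i-p_j|_k\le4\delta_{ij}$ for all $i\ne j$.*

*Proof.* In the identity

$$\delta_{ij}^2=\langle p_{ij},p_{ij}-p_{ji}\rangle_k+\langle p_{ji},p_{ji}-p_{ij}\rangle_k,$$

both terms are at least 1 by Eq. (1). For $l\ne i$, Eq. (1) also gives $\langle p_{ij},p_{il}\rangle_k\ge\langle p_{ij},p_{ji}\rangle_k$. Hence $\langle p_{ij},p_{ij}-p_{il}\rangle_k\le\delta_{ij}^2$. Adding the same inequality with $j$ and $l$ exchanged yields

$$|p_{ij}-p_{il}|_k^2\le\delta_{ij}^2+\delta_{il}^2.$$

Let $p_i=p_{il}$ for an $l$ minimizing $\delta_{il}$. Then $|p_i-p_{ij}|_k\le\sqrt2\,\delta_{ij}$ for every $j$. The triangle inequality gives $|p_i-p_j|_k\le(1+2\sqrt2)\delta_{ij}$. ∎

**Lemma 4** *Let $\mathcal D$ be $B$-separable by PSD matrices, where $B\ge1$, and let $1\le g<c$. Put*

$$r=\lceil Kc^2/g\rceil,\qquad n_g=Kc+r,\qquad L_g=25g^{-1/4}c^{3/4}\sqrt{KB}.$$

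*There are a matrix $Q\in\mathbb R^{d\times n_g}$ and, for every pair $e=(k,i,j)$, vectors $a_e,v_e$ and a number $\theta_e$ with the following properties:*

1. *$\|a_e\|\le1$ and $|\theta_e|\le2B^{1/4}$.*
2. *In task $k$, the score $x^\top(Qa_e+v_e)-\theta_e$ is at least $1$ on class $i$ and at most $-1$ on class $j$.*
3. *$\|Q\|_F^2+\frac1g\sum_e\|v_e\|^2\le L_g$.*

*Proof.* We first dominate all tasks by one matrix. The matrices $R^l$ in Eq. (2) are symmetric. Put $W=(\sum_l(R^l)^2)^{1/2}$, so that $\|W\|_F^2\le B$. By Cauchy–Schwarz, $\|M^kx\|^2\le\sum_l\|R^lx\|^2$ for all $x$, that is, $(M^k)^2\preceq W^2$. The square root is operator monotone [Bhatia, 1997], so $M^k\preceq W$.

Let $T_k=(W^{1/2})^+M^k$, where $+$ denotes the pseudo-inverse. Since $0\preceq M^k\preceq W$, the range of $M^k$ lies in that of $W$, and $(W^{1/2})^+(M^k)^{1/2}$ is a contraction. Thus

$$M^k=W^{1/2}T_k,\qquad\|T_kx\|\le|x|_k.$$

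Let $E_1$ be the span of the vectors $T_kp_i$, over all tasks and their representatives from Lemma 3. Its dimension is at most $Kc$. Let $E_2$ be spanned by the top $\min\{r,d\}$ eigenvectors of $W$. The remaining eigenvalues are at most $\sqrt{B/r}$. Let the columns of $U_1$ and $U_2$ be orthonormal bases of $E_1$ and $E_2$, padded with zeros to $Kc$ and $r$ columns. Set

$$\delta=(c/g)^{1/8}\ge1,\qquad Q=\big[\,4\delta W^{1/2}U_1\ \ \big|\ \ (2/\delta)W^{1/2}U_2\,\big].$$

There are three kinds of pairs.

*One class is empty.* Take $a_e=0$, $v_e=0$ and a suitable $\theta_e\in\{-1,1\}$.

*The classes are near: $\delta_{ij}\le\delta$.* By Eq. (1), the vector $M^k(p_i-p_j)$ separates them with $\theta_e=0$. It equals $W^{1/2}\xi$ for $\xi=T_k(p_i-p_j)\in E_1$, and $\|\xi\|\le4\delta$ by Lemma 3. Take $a_e=(U_1^\top\xi/(4\delta),\,0)$ and $v_e=0$.

*The classes are far: $\delta_{ij}>\delta$.* By optimality of $(p_{ij},p_{ji})$, they are separated with unit margin by

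$$w=2M^k(p_{ij}-p_{ji})/\delta_{ij}^2,\qquad\theta_e=w^\top(p_{ij}+p_{ji})/2.$$

Here $w=W^{1/2}\xi$ with $\|\xi\|\le2/\delta$, so $|\theta_e|\le\|w\|\le2B^{1/4}$. Take $a_e=(0,\,\delta U_2^\top\xi/2)$ and $v_e=W^{1/2}(I-U_2U_2^\top)\xi$. Then $\|v_e\|^2\le4\delta^{-2}\sqrt{B/r}$.

It remains to check property 3. An orthogonal projection $\Pi$ satisfies $\operatorname{tr}(W\Pi)\le\sqrt{B\operatorname{rank}\Pi}$, and there are at most $gr/2$ pairs. Therefore

$$\|Q\|_F^2+\frac1g\sum_e\|v_e\|^2\le16\delta^2\sqrt{KcB}+6\delta^{-2}\sqrt{rB}.$$

Since $r\le2Kc^2/g=2Kc\,\delta^8$, the right side is at most $(16+6\sqrt2)\delta^2\sqrt{KcB}\le L_g$. ∎

**The potentials.** For each $g=1,2,4,\dots$ below $c$, fix a $1/(4\sqrt{L_g})$-net inside the unit ball of $\mathbb R^{n_g}$, of size at most $(1+8\sqrt{L_g})^{n_g}$. An element $\alpha\in\mathcal A$ specifies, for every $g$ and $e$, a net point $\hat a_e$ and a multiple $\hat\theta_e$ of $1/2$ with $|\hat\theta_e|\le2B^{1/4}+1$. Since $n_g\le3Kc^2/g$,

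$$\ln|\mathcal A|=O\big(K^2c^4\ln(KcB)\big).$$

Define

$$\Psi_g^\alpha(S)=16\min_{Q,(v_e)}\Big\{\|Q\|_F^2+\frac1g\sum_e\|v_e\|^2\Big\}.$$

The constraints are that, for every $e=(k,i,j)$, the score $x^\top(Q\hat a_e+v_e)-\hat\theta_e$ is at least $1/2$ on class $i$ and at most $-1/2$ on class $j$ in task $k$ of $S$. Rounding the solution of Lemma 4 changes each score by at most $1/4+1/4$. Hence some $\alpha$ satisfies $\Psi_g^\alpha(\mathcal D)\le16L_g$ for all $g$.

To see that $\Psi_g^\alpha$ is a $g$-potential, suppose that a set $J$ of $g+1$ classes all have increment less than 1 at $z=(x,k)$. Let $(Q_0,v_0)$ be the minimizer for $S$, and let $(Q_i,v_i)$ be the minimizer after adding $(z,i)$. By Eq. (4), every $i\in J$ satisfies

$$\|Q_i-Q_0\|_F^2+\frac1g\sum_e\|v_{i,e}-v_{0,e}\|^2<\frac1{16}. \tag{7}$$

For $e=(k,i,j)$ with $i,j\in J$, the two scores at $x$ differ by at least 1, while $\|Q_i-Q_j\|_F<1/2$. Thus $\|v_{i,e}-v_{j,e}\|>1/2$, and

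$$\|v_{i,e}-v_{0,e}\|^2+\|v_{j,e}-v_{0,e}\|^2>1/8.$$

The left sides of Eq. (7) therefore sum to more than $\frac1{8g}\binom{g+1}2=\frac{g+1}{16}$, a contradiction.

Finally, $\sum_gL_g=O(c^{3/4}\sqrt{KB})$, so Lemma 1 gives the stated mistake bound. If $B\ge8K^4c^7$, then

$$K^{3/2}c^{13/4}\ln(KcB)\le2B^{13/28}\ln B=O(\sqrt B),$$

so the term $K^2c^4\ln(KcB)$ is absorbed. In this range $B\ge144Kc^{5/2}$ as well, so the lower bound applies. This completes the proof of Theorem 2. ∎

### 4.5 Proof of Theorem 4

**(a)** By Lemma 2, every second smallest increment is at least 1, so the query probability is well defined. Consider a round with a wrong prediction, and put $\mu=\min\{\mu(x),\mu(x^1)\}$. At least one guess is wrong. The true class of any wrongly guessed point has a finite increment of at least $\mu$. The update occurs with probability $1/\mu$, so $\Psi_1(S)$ rises by at least 1 in conditional expectation.

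Since $S\subseteq\mathcal D$ throughout, the expected number of mistakes is at most $\Psi_1(\mathcal D)\le8c\sqrt{KB}$. The same quantity bounds the number of updates, and each update uses at most $2(c-1)$ exemplar queries. Each of $V$ and $H_e$ is a convex quadratic program with $O(|S|^3)$ constraints.

In the stream of Section 4.3, the exemplars and the classes of earlier instances reveal nothing about the next label. The lower bound is therefore unchanged.

**(b)** In each task we run Matrix Winnow [Warmuth, 2007] with a second-order correction as in [Steinhardt and Liang, 2014].

Let $p,q$ be closest points of the two class hulls. Adding two instances of Eq. (1) gives $(p-q)^\top M^k(p-q)\ge2$, so $\|p-q\|^2\ge2/\sqrt B$. Put $\tilde x=(x,-1)/\sqrt2$ and $\omega^2=8\sqrt B$. By Eq. (5), some $w$ with $\|w\|\le\omega$ has $w^\top\tilde x\ge1$ on one class and $w^\top\tilde x\le-1$ on the other.

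Start with $Y=0$ and let $\eta=1/(2\omega)$. Given a triplet, let $Z$ be the symmetric part of $\tilde x(\tilde x^1)^\top$, and predict $\operatorname{sign}\operatorname{tr}(e^YZ)$. On a mistake, replace $Y$ by $Y'=Y+\eta yZ-\eta^2Z^2$.

The Golden–Thompson inequality states that $\operatorname{tr}e^{Y+E}\le\operatorname{tr}(e^Ye^E)$ for symmetric matrices [Bhatia, 1997]. Together with $e^{t-t^2}\le1+t$ for $|t|\le1/2$, it gives

$$\operatorname{tr}e^{Y'}\le\operatorname{tr}\big(e^Y(I+\eta yZ)\big)\le\operatorname{tr}e^Y.$$

Hence $\operatorname{tr}e^Y\le d+1$ and $w^\top Yw\le\omega^2\ln(d+1)$ at all times.

Let $a=|w^\top\tilde x|$ and $a'=|w^\top\tilde x^1|$, both of which lie in $[1,\omega]$. Then $y\,w^\top Zw=aa'$ and $\|Zw\|^2\le\max\{a,a'\}^2\le\omega aa'$. Each mistake therefore raises $w^\top Yw$ by at least $\eta aa'/2\ge\eta/2$. So each task has at most $4\omega^3\ln(d+1)\le91B^{3/4}\ln(d+1)$ mistakes. ∎

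## 5 Conclusion

For separable datasets, we determined the optimal dimension-free mistake bound for online multi-task RSL from class-derived triplets, up to absolute constants. Once $B$ exceeds the order of $Kc^2$, the optimum grows as $\sqrt B$, while additive learners such as OMTRSL can still make $\Omega(B)$ mistakes. For $B\ge8K^4c^7$, the dependence on the number of classes is $c$ for general targets and $c^{3/4}$ for PSD targets.

Two questions remain open: the optimal PSD rate for smaller $B$, and whether the $\sqrt B$ rate can be attained in polynomial time without exemplar queries.
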